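# Ascending Constraints Determine the Entire Capacity Region of CDMA with Optimized Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assignment of signaling directions to mobiles on a Gaussian vector channel when every mobile has its own power limit and its own rate requirement. If either the powers or the rates enter only through their sum, this is known to reduce to separable convex optimization with linear ascending constraints. We solve the general problem, for any number of mobiles, any noise covariance, and any limits on the number of directions per mobile. The feasible powers and rates are those of an explicit linear program that shares out interference levels among the mobiles. The region is therefore convex despite the rank constraints, and time sharing between sequence sets is never needed. The proof is algorithmic. It also extends the Schur–Horn theorem to include lower bounds on all principal minors. With linear receivers, the corresponding design problem is NP-hard in dimension two.

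## 1. Introduction

Let $E=\{1,\dots,n\}$ be a set of mobiles that signal in $\mathbb R^N$ to a common receiver. The noise is Gaussian, and its covariance $\Sigma$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_N>0$. Mobile $e$ has a limit $p(e)\ge0$ on its received power and a rate requirement $r(e)\ge 0$. It may use at most $\beta(e)\in\{1,\dots,N\}$ directions. Write $r(A)=\sum_{e\in A}r(e)$, and similarly for other vectors. Our subject is the following.

**Problem $\Gamma$:** Find real positive semidefinite $N\times N$ matrices $Q_1,\dots,Q_n$ such that

$$\operatorname{rank}Q_e\le\beta(e),\qquad \operatorname{tr}Q_e\le p(e)\qquad(e\in E),\tag{1}$$

$$r(A)\le f_Q(A):=\log\det\Big(\Sigma+\sum_{e\in A}Q_e\Big)-\log\det\Sigma\qquad(A\subseteq E).\tag{2}$$

The inequalities (2) describe the rates achievable with the covariances $Q_e$ [19, 23]. Here $r(e)$ stands for $r(e)/2$ nats per vector symbol. When $\beta(e)=1$ we have $Q_e=v_ev_e^T$, and the direction of $v_e$ is the mobile's signature sequence in code-division multiple access (CDMA).

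Let $\mathcal C$ be the set of pairs $(p,r)$ for which $\Gamma$ has a solution. Its section at fixed $p$ is the capacity region with optimized sequences. Two things make $\mathcal C$ hard to determine: the constraints (1) are not convex, and one choice of matrices must meet all $2^n$ constraints (2).

Problem $\Gamma$ underlies each of the following.

- Maximize the total rate under individual power limits.
- Minimize the total received power under individual rate requirements.
- Minimize the total *transmitted* power when the path gains differ. This is a weighted sum of the received powers.
- Maximize a weighted sum of rates, or a fairness utility, under individual power limits.

The first two are among the motivating applications in Akhil and Sundaresan's survey [1] of separable convex optimization with linear ascending constraints. Rupf and Massey [16] found the largest total rate for equal powers and white noise. Viswanath and Anantharam extended this to unequal powers [21] and to colored noise [22]. Yun and Cho [24] allowed several directions per mobile. For white noise, Guess [8] found the least total power, and with it the capacity region under a limit on total power. Padakandla and Sundaresan [15] treated colored noise and reduced power minimization to ascending constraints. Fast algorithms for the reduced problem are described in [1, 20].

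In all these works, either the powers or the rates appear only through their sum. With both given individually, the region is classical when $N=1$ [18]. It is also known when there are no rank constraints, since $\Gamma$ is then convex [23]. To our knowledge it has not been determined under rank constraints, even for white noise.

We determine it in general. Let $m(t)$ be the number of noise eigenvalues that are at most $t$. A *level allocation* is a family of integrable functions $x_e$ on $(0,\infty)$ with

$$0\le x_e(t)\le\beta(e),\qquad \sum_{e\in E}x_e(t)\le m(t).\tag{3}$$

Its powers and rates are

$$p_x(e)=\int_0^\infty x_e(t)\,dt,\qquad r_x(e)=\int_0^\infty x_e(t)\,\frac{dt}{t}.\tag{4}$$

We prove that *$\Gamma$ has a solution if and only if some level allocation has $p_x\le p$ and $r_x\ge r$*. The main step is an exchange of quantifiers. Each ordering of the mobiles picks out $n$ ascending constraints from (2). If every ordering can be served by some choice of matrices, then a single choice serves all orderings.

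Several tools come from earlier work. For $N=1$, allocation of interference levels is the method of Tse and Hanly [18]. Sequences were built from interlacing spectra by Sundaresan and Padakandla [17] and by Cahill et al. [2]. Cahill, Mixon and Strawn [3] lifted paths of such spectra to paths of vectors. The penalty in Lemma 1 appears in the algorithm of Iwata, Fleischer and Fujishige [10].

Section 2 collects facts on polymatroids and interlacing. Section 3 states the characterization, and Section 4 gives the algorithm that constructs the sequences. Section 5 treats other constraints on the covariances, and Section 6 treats linear receivers. The main proofs are in the Appendix.

## 2. Preliminaries

Spectra are listed in nonincreasing order. For $c\in\mathbb R^N$, let $\nu_c(t)=|\{j:c_j>t\}|$, so that $m=N-\nu_\sigma$. Write $M_A=\Sigma+\sum_{e\in A}Q_e$. The *prefixes* of an ordering $\pi$ of $E$ are the sets $A_l=\{\pi(1),\dots,\pi(l)\}$, $0\le l\le n$.

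For $e\notin A$,

$$f_Q(A\cup\{e\})-f_Q(A)=\log\det\big(I+Q_e^{1/2}M_A^{-1}Q_e^{1/2}\big).$$

This is nonnegative and does not increase with $A$. Thus $f_Q$ is nondecreasing and submodular, and $(E,f_Q)$ is a polymatroid. A *base* is a vector $r\ge 0$ that satisfies (2) with equality at $E$. The next fact is due to Edmonds; see [5].

**Proposition 1.** *Every $r\ge0$ satisfying (2) is dominated by a base. The bases are the convex combinations of the vectors $r^\pi$ defined by*

$$r^\pi(\pi(l))=f_Q(A_l)-f_Q(A_{l-1}).\tag{5}$$

We say that $b$ *interlaces over* $c$ if $b_1\ge c_1\ge b_2\ge\dots\ge b_N\ge c_N$. Equivalently, $\nu_b-\nu_c$ takes only the values $0$ and $1$. The following is classical; see [2, 17].

**Proposition 2.** *A nonincreasing vector $b$ is the spectrum of $\operatorname{diag}(c)+zz^T$ for some real $z$ if and only if $b$ interlaces over $c$. Suppose that the interlacing is strict, and let*

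$$z_j^2=-\frac{\prod_i(c_j-b_i)}{\prod_{k\ne j}(c_j-c_k)},\qquad w_i^2=\frac{\prod_j(b_i-c_j)}{\prod_{k\ne i}(b_i-b_k)},\qquad W_{ji}=\frac{z_jw_i}{b_i-c_j}.\tag{6}$$

*For every choice of signs of the $z_j$ and $w_i$, the matrix $W$ is orthogonal and*

$$\operatorname{diag}(c)+zz^T=W\operatorname{diag}(b)W^T.$$

*Conversely, every solution $(z,W)$ of this equation with $W$ orthogonal satisfies (6) with $w=W^Tz$.*

If the interlacing is not strict, a suitable $z$ is found by deleting common entries of $b$ and $c$ in pairs. One sets $z_j=0$ at the deleted positions and applies (6) to the rest.

**Lemma 1.** *Let $F$ be submodular, let $\delta>0$, and let $g(A)=F(A)+\delta|A|(n-|A|)$. The sets $A$ with $g(A)<\min g+\delta$ form a chain.*

*Proof.* If neither of $A,B$ contains the other, then

$$g(A)+g(B)\ge g(A\cup B)+g(A\cap B)+2\delta\,|A\setminus B|\,|B\setminus A|\ge2\min g+2\delta.\qquad\square$$

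## 3. The Capacity Region

For rate rewards $\mu\ge0$ and power prices $\rho>0$, both indexed by $E$, define

$$H(\mu,\rho)=\int_0^\infty\max\Big\{\sum_e u_e\Big(\frac{\mu_e}{t}-\rho_e\Big):0\le u_e\le\beta(e),\ \sum_eu_e\le m(t)\Big\}\,dt.\tag{7}$$

The maximum is attained greedily. When $\beta\equiv1$, level $t$ goes to the $m(t)$ mobiles with the largest values of $\mu_e/t-\rho_e$, omitting any whose value is not positive. The greedy choice changes at no more than $N+n(n+1)/2$ levels, so $H$ is an explicit finite sum.

**Theorem 1.** *For $p,r\in\mathbb R_+^E$, the following are equivalent.*

*(a) Problem $\Gamma$ has a solution.*

*(b) For every ordering $\pi$ there is a $Q$, which may depend on $\pi$, that satisfies (1) and the ascending constraints*

$$\sum_{i=1}^l r(\pi(i))\le f_Q(A_l),\qquad l=1,\dots,n.\tag{8}$$

*(c) Some level allocation has $p_x\le p$ and $r_x\ge r$.*

*(d) $\mu\cdot r-\rho\cdot p\le H(\mu,\rho)$ for all $\mu\ge0$ and $\rho>0$.*

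The proof is in the Appendix. The theorem turns all four problems of Section 1 into convex programs, provided the utility is concave.

**Corollary 1.**

- *The set $\mathcal C$ is convex.*
- *Joint design over $k$ symbols gains nothing: the problem with data $(I_k\otimes\Sigma,k\beta,kp,kr)$ is solvable if and only if $\Gamma$ is.*
- *For $p>0$ and $\mu\ge0$, the largest weighted rate $\mu\cdot r$ is $\inf_{\rho>0}\{\rho\cdot p+H(\mu,\rho)\}$.*
- *For $r\ge0$ and $\rho>0$, the least weighted power $\rho\cdot p$ is $\sup_{\mu\ge0}\{\mu\cdot r-H(\mu,\rho)\}$.*

*Proof.* Condition (c) is linear in $(x,p,r)$. Passing to $k$ symbols multiplies $m$ by $k$, so the level allocations are simply multiplied by $k$. The last two statements are Lagrange duality for (c). Slater's condition holds in both cases, since $x=0$ uses no power and level allocations can have arbitrarily large rates. $\square$

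The region cannot be obtained by applying the known sum capacity formulas to every subset of mobiles. Take $N=2$, $n=3$, $\Sigma=I$ and $p\equiv\beta\equiv1$. The largest total rates of one, two and three mobiles are $\log2$, $\log4$ and $\log(25/4)$. The vector $(\log2,\log2,\log(25/16))$ respects all these bounds. However, its first two entries force $v_1,v_2$ to be orthonormal, and then $f_Q(E)\le\log6<\log(25/4)$.

The spectrum of the received signal can be prescribed as well.

**Theorem 2.** *Let $\beta\equiv1$, let $p,r\in\mathbb R_+^E$, and let $\tau_1\ge\dots\ge\tau_N>0$. The following are equivalent.*

*(a) There are real vectors $v_e$ with $\|v_e\|^2=p(e)$ such that, for $Q_e=v_ev_e^T$, the spectrum of $M_E$ is $\tau$ and $r$ is a base of $f_Q$.*

*(b) Some level allocation has $\sum_ex_e=\nu_\tau-\nu_\sigma$, $p_x=p$ and $r_x=r$.*

Without the vector $r$, this is the frame completion problem solved by Fickus, Marks and Poteet [4]. The case of white noise gives a statement about the principal submatrices $G[A]$ of a symmetric matrix.

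**Corollary 2.** *Let $\tau_1\ge\dots\ge\tau_n>0$ and $d,c\in\mathbb R^n$. There is a real symmetric matrix $G$ with spectrum $\tau$, diagonal $d$, and*

$$\log\det G[A]\ge c(A)\quad(A\subseteq E),\qquad\log\det G=c(E),$$

*if and only if there are measurable $u_e:(0,\infty)\to[0,1]$ with*

$$\sum_eu_e=\nu_\tau,\qquad d(e)=\int_0^\infty u_e\,dt,\qquad c(e)=\int_0^\infty\big(u_e-\mathbf 1_{\{t<1\}}\big)\frac{dt}t.$$

*Proof.* Write $G=\tau_nI+V^TV$, where $V$ is square with columns $v_e$. Take $N=n$ and $\Sigma=\tau_nI$. Then $G$ and $M_E$ have the same spectrum, and $\log\det G[A]=|A|\log\tau_n+f_Q(A)$. Apply Theorem 2 with

$$p(e)=d(e)-\tau_n,\qquad r(e)=c(e)-\log\tau_n,\qquad x_e=u_e-\mathbf 1_{\{t<\tau_n\}}.$$

Either side of the equivalence makes $p$ and $r$ nonnegative. $\square$

Projection onto $d$ gives the permutohedron of the Schur–Horn theorem [9]. Projection onto $c$ gives the permutohedron of $\log\tau$, familiar from the multiplicative analogue of that theorem [12]. Corollary 2 says that the joint range of $(d,c)$ is also convex, and identifies it.

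## 4. A Sequence Design Algorithm

We now turn a level allocation $x$ into sequences. Assume $\beta\equiv1$; the general case will follow by splitting mobiles. After a rotation and a change of the unit of power, $\Sigma$ is diagonal and $\sigma_N=1$. Put $p=p_x$ and $r=r_x$.

First we give every set $A$ a *target spectrum* $y(A)$. Let $[u]_0^1=\min\{1,\max\{0,u\}\}$, and set

$$y_j(A)=\int_0^\infty\Big[\nu_\sigma(t)+\sum_{e\in A}x_e(t)-j+1\Big]_0^1dt,\qquad j=1,\dots,N.\tag{9}$$

By Lemma 3 in the Appendix, the targets along any one ordering can be realized by vectors, and these vectors satisfy (8). Different orderings may call for different vectors. The algorithm reconciles them.

Fix $0<\epsilon\le1$, and let

$$\begin{gathered}R=\sigma_1+p(E)+1,\qquad\delta=\frac{\epsilon}{n^2},\qquad h=\frac{\delta}{4nNR},\qquad\kappa=\frac{h\epsilon}{10n},\\ T=(n+1)\lceil R/\kappa\rceil,\qquad\xi=\frac{\epsilon}{2(n+1)NT},\qquad\eta=\frac{\xi}{9nNR}.\end{gathered}\tag{10}$$

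A *state* is a tuple $X=(a,v_1,\dots,v_n)$ with $a_1\ge\dots\ge a_N\ge1$ and $v_e\in\mathbb R^N$. The vector $a$ is a slightly perturbed noise spectrum. For a state we write $M_A=\operatorname{diag}(a)+\sum_{e\in A}v_ev_e^T$ and

$$g_X(A)=\log\det M_A-\log\det\Sigma-r(A)+\delta|A|(n-|A|),\qquad\theta(X)=\min_Ag_X(A).\tag{11}$$

Computing $\theta(X)$ is a submodular function minimization.

By Lemma 1, the most violated constraints form a chain, so they are ascending constraints for some ordering. Moving toward the targets of that ordering improves them all at once.

**Algorithm 1.**

1. Using Proposition 2, form a state $X$ with $a=\sigma$ in which $M_{\{1,\dots,l\}}$ has spectrum $y(\{1,\dots,l\})$ for every $l$.
2. If $\theta(X)\ge-\epsilon$, shorten each $v_e$ with $\|v_e\|^2>p(e)$ to length $\sqrt{p(e)}$, output the vectors, and stop. Otherwise begin a *phase*: set $\theta_0=\theta(X)$ and $\mathcal M=\emptyset$.
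3. Add a minimizer of $g_X$ to $\mathcal M$. Choose an ordering $\pi$ whose prefixes include all members of $\mathcal M$.
4. Replace $X$ by the output of Subroutine 1. Let $X(s)$, $0\le s\le h$, be the path given by Subroutine 2.
5. If $\theta(X(h))\ge\theta(X)$, set $s=h$. Otherwise find by bisection an $s$ with $\theta(X)-\kappa\le\theta(X(s))<\theta(X)$. Replace $X$ by $X(s)$.
6. If $\theta(X)\ge\theta_0+\kappa$, go to step 2. Otherwise go to step 3. $\square$

One execution of steps 3–5 is a *round*. When eigenvalues coincide, a small change of spectra may require a large change of vectors. The first subroutine therefore separates the eigenvalues.

**Subroutine 1.** The input is a state and an ordering $\pi$.

1. Replace $a_j$ by $a_j+(N-j)\eta$ for every $j$.
2. For $l=1,\dots,n$ in turn, express $v_{\pi(l)}$ in an orthonormal eigenbasis of the current $M_{A_{l-1}}$. Replace each coordinate of absolute value less than $\eta$ by $\eta$. $\square$

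The second subroutine moves the spectra of the prefixes along straight lines toward their targets.

**Subroutine 2.** The input is the output of Subroutine 1, the ordering $\pi$, and $s\in[0,h]$.

1. Write $M_{A_l}=U_l\operatorname{diag}(c^l)U_l^T$, where $c^l$ is the spectrum, $U_l$ is orthogonal and $U_0=I$. Let $z^l=U_{l-1}^Tv_{\pi(l)}$ and $w^l=U_l^Tv_{\pi(l)}$.
2. Set $c^l(s)=(1-s)c^l+s\,y(A_l)$ for $0\le l\le n$.
3. Obtain $z^l(s)$ and $W^l(s)$ from (6) with $c=c^{l-1}(s)$ and $b=c^l(s)$, using the signs of $z^l$ and $w^l$.
4. Return the state $X(s)$ with $a=c^0(s)$ and $v_{\pi(l)}=W^1(s)\cdots W^{l-1}(s)\,z^l(s)$. $\square$

**Theorem 3.** *Algorithm 1 is well defined and stops within $T=O(n^5NR^2/\epsilon^2)$ rounds. Each round uses $O(n\log(nNR/\epsilon))$ submodular function minimizations. With $Q_e=v_ev_e^T$, its output satisfies*

$$p(e)-\epsilon\le\|v_e\|^2\le p(e)\quad(e\in E),\qquad f_Q(A)\ge r(A)-2\epsilon\quad(A\subseteq E).$$

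*Moreover, each eigenvalue of $\Sigma+\sum_eQ_e$ is within $\epsilon$ of the corresponding entry of $y(E)$.*

The proof is in the Appendix. In the next statement, arithmetic, square roots, logarithms and symmetric eigendecompositions are taken to be exact.

**Corollary 3.** *Let $\sigma,p,r,\epsilon$ be rational, with $\sigma_N=1$, and let $\beta$ be arbitrary. In time polynomial in $n$, $N$, $R$, $1/\epsilon$ and the input length, one can either certify that $\Gamma$ has no solution, or find a $Q$ that satisfies (1) and $f_Q(A)\ge r(A)-3\epsilon|A|$ for all $A$.*

*Proof.* Divide $[1,R]$ into cells of length at most $\epsilon/R$, with every $\sigma_j$ among the endpoints. Consider condition (c) of Theorem 1 for functions that are constant on cells and vanish elsewhere, with $1/t$ replaced by its value at the left endpoint of each cell. This is a linear program of polynomial size.

If $\Gamma$ is solvable, the allocation given by Proposition 1 and Lemma 2 below vanishes outside $[1,R]$. Its cell averages satisfy the program. Conversely, a solution $x$ of the program has $p_x\le p$ and $r_x(e)\ge r(e)-\epsilon$.

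Given such an $x$, split mobile $e$ into $\beta(e)$ copies, each with the function $x_e/\beta(e)$. Run Algorithm 1, using the strongly polynomial method of [10] for the minimizations. Let $Q_e$ be the sum of $vv^T$ over the copies of $e$. Theorem 3 gives the claim. $\square$

## 5. General Spectral Constraints

A mobile may also have a peak power limit in each direction, or be required to use orthogonal codes of equal power. For complex signals, the exchange of quantifiers holds under all such constraints.

Let $S_e$ be a nonempty compact convex set of nonincreasing nonnegative vectors in $\mathbb R^N$. Call $Q$ *admissible* if each $Q_e$ is Hermitian with spectrum in $S_e$. We use two known facts.

- The triples $(\operatorname{spec}B,\operatorname{spec}C,\operatorname{spec}(B+C))$, for Hermitian $B$ and $C$, form a convex cone [6].
- For a Hermitian $M$ and given spectra $b$ and $u$, the set of Hermitian $C$ with $\operatorname{spec}C=u$ and $\operatorname{spec}(M+C)=b$ is connected or empty.

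The second fact is Kirwan's connectedness theorem for fibres of moment maps [11, 13], applied to the sum map on the product of the unitary orbits of $\operatorname{diag}(b)$ and $-\operatorname{diag}(u)$. Needham and Shonkwiler [14] used connectedness theorems of this kind for frames.

**Theorem 4.** *Suppose that for every ordering some admissible $Q$ satisfies (8). Then some admissible $Q$ satisfies (2). Consequently, the set of rate vectors achievable with a single admissible $Q$ is convex.*

*Proof.* For an ordering $\pi$, let $\Lambda_\pi(Q)$ list the spectra of all the $Q_e$ and all the $M_{A_l}$. Triples of spectra can be realized one after another by unitary conjugation. The first fact therefore shows that the image of $\Lambda_\pi$ is convex.

Each fibre of $\Lambda_\pi$ is connected. To see this, choose $Q_{\pi(1)},Q_{\pi(2)},\dots$ in turn. Forgetting the latest choice is a continuous surjection between compact sets, and its fibres are connected by the second fact. Connectedness follows by induction.

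Fix $\delta>0$, and let

$$g_Q(A)=f_Q(A)-r(A)+\delta|A|(n-|A|),\qquad\theta^*=\max_Q\min_Ag_Q(A).$$

Suppose that $\theta^*<0$. Among the maximizing $Q$, choose one whose family $\mathcal M$ of minimizing sets is largest. By Lemma 1, the members of $\mathcal M$ are prefixes of an ordering $\pi$. Let $\mathcal F$ be the fibre of $\Lambda_\pi$ through $Q$.

Since $\emptyset\notin\mathcal M$, we may define $\psi(Q')=\min_{A\notin\mathcal M}g_{Q'}(A)$. On $\mathcal F$, all members of $\mathcal M$ keep the value $\theta^*$. Thus $\psi$ never equals $\theta^*$ on $\mathcal F$, for that would give a larger family of minimizers. As $\psi(Q)>\theta^*$ and $\mathcal F$ is connected, $\psi>\theta^*$ on all of $\mathcal F$.

Let $Q^*$ satisfy (8) for $\pi$. For $0<s\le1$, choose $Q^s$ with

$$\Lambda_\pi(Q^s)=(1-s)\Lambda_\pi(Q)+s\Lambda_\pi(Q^*).$$

Concavity of the logarithm gives $g_{Q^s}(A)\ge(1-s)\theta^*>\theta^*$ for $A\in\mathcal M$. Along some sequence $s\to0$, the $Q^s$ converge to a point of $\mathcal F$, so eventually $\psi(Q^s)>\theta^*$ as well. This contradicts the definition of $\theta^*$. Hence $\theta^*\ge0$, and letting $\delta\to0$ gives (2) by compactness.

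Finally, let $r$ and $r'$ be achieved by $Q$ and $Q'$. For each $\pi$, a convex combination of $\Lambda_\pi(Q)$ and $\Lambda_\pi(Q')$ yields (8) for the same combination of $r$ and $r'$. The first statement now gives convexity. $\square$

## 6. A Hardness Result for Linear Receivers

The remaining CDMA application in [1] replaces rates by signal to interference and noise ratios (SINR). With real vectors $v_e$ and the best linear receiver, the SINR of mobile $e$ is $v_e^TM_{E\setminus\{e\}}^{-1}v_e$. Minimizing the total power under SINR targets again reduces to ascending constraints [22]. Here, however, individual power limits make the problem intractable.

**Proposition 3.** *It is NP-hard to decide whether there are real vectors with $\|v_e\|^2\le p(e)$ that meet given SINR targets, even for $N=2$ and $\Sigma=\operatorname{diag}(1,4)$.*

*Proof.* Take an instance of PARTITION [7], scaled to positive rationals $\alpha(1),\dots,\alpha(n)$ with sum $1$, where $n\ge2$. Let $p(e)=4\alpha(e)$, and let the target of mobile $e$ be $\alpha(e)/(1-\alpha(e))$. Write $M=M_E$. By the Sherman–Morrison formula, the target is met exactly when $v_e^TM^{-1}v_e\ge\alpha(e)$.

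Summing the constraints gives $\operatorname{tr}M\le9$ and $\operatorname{tr}(M^{-1}\Sigma)\le1$. The Cauchy–Schwarz inequality gives

$$9=(\operatorname{tr}\Sigma^{1/2})^2\le\operatorname{tr}M\cdot\operatorname{tr}(M^{-1}\Sigma).$$

So every constraint is tight, and $M$ is proportional to $\Sigma^{1/2}$. Thus $M=\operatorname{diag}(3,6)$.

The two tight constraints of mobile $e$ now force both coordinates of $v_e$ to have square $2\alpha(e)$. The off-diagonal entry of $M$ is then $\sum_e\pm2\alpha(e)=0$, which gives a partition. Conversely, the signs of a partition give the solution $v_e=\sqrt{2\alpha(e)}\,(1,\pm1)^T$. $\square$

## 7. Conclusion

We determined all the powers and rates that can be achieved by choosing signaling directions on a Gaussian vector multiple-access channel. They are those of the linear program (3)–(4), and each is achieved by one fixed set of real sequences. The reason is that the most violated constraints can be made to form a chain, and along a chain the problem is convex in the spectra.

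The characterization is exact. The construction, however, takes time polynomial in the signal to noise ratio and in $1/\epsilon$. We do not know whether both dependences can be made logarithmic.

## Appendix A. Proofs of the Main Theorems

### A.1. Spectra and level allocations

The first lemma passes from matrices to level allocations. The functions it uses are the spectral shift functions of perturbation theory.

**Lemma 2.** *Let the $Q_e$ be positive semidefinite with $\operatorname{rank}Q_e\le\beta(e)$, and let $\tau$ be the spectrum of $M_E$. For every base $r$ of $f_Q$, there is a level allocation with*

$$p_x(e)=\operatorname{tr}Q_e,\qquad r_x=r,\qquad\sum_ex_e=\nu_\tau-\nu_\sigma.$$

*Proof.* By Proposition 1 and linearity, it suffices to treat $r=r^\pi$. Let $c^l$ be the spectrum of $M_{A_l}$, and put $x_{\pi(l)}=\nu_{c^l}-\nu_{c^{l-1}}$.

The matrix $Q_e$ is a sum of at most $\beta(e)$ matrices $vv^T$, so interlacing gives $0\le x_e\le\beta(e)$. The sum of the $x_e$ telescopes to $\nu_\tau-\nu_\sigma\le m$. Finally,

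$$\int_0^\infty(\nu_b-\nu_c)\,\phi'\,dt=\sum_j\big(\phi(b_j)-\phi(c_j)\big).$$

The choices $\phi(t)=t$ and $\phi(t)=\log t$ give the powers and the rates. $\square$

The second lemma goes back from level allocations to spectra.

**Lemma 3.** *Let $\beta\equiv1$ and let $x$ be a level allocation. The targets (9) have the following properties.*

1. *If $\nu_\sigma+\sum_{e\in A}x_e=\nu_\tau$, then $y(A)=\tau$. In particular, $y(\emptyset)=\sigma$.*
2. *$y(A\cup\{e\})$ interlaces over $y(A)$.*
3. *$\sum_j(y_j(A)-\sigma_j)=p_x(A)$.*
4. *$\sum_j\log(y_j(A)/\sigma_j)\ge r_x(A)$.*

*Proof.* Let $k_A=\nu_\sigma+\sum_{e\in A}x_e$, and let $u_j=[k_A-j+1]_0^1$. If $k_A=\nu_\tau$, then $u_j$ is the indicator of $(0,\tau_j)$. This proves property 1.

Since $k_A\le k_{A\cup\{e\}}\le k_A+1$, we have

$$y_{j+1}(A\cup\{e\})\le y_j(A)\le y_j(A\cup\{e\}),$$

which is property 2. By (3), $0\le k_A\le N$. Hence $\sum_ju_j=k_A$, and integration gives property 3.

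The function $u_j$ equals $1$ on $(0,\sigma_j)$. On $[\sigma_j,\infty)$ it takes values in $[0,1]$ and has integral $y_j(A)-\sigma_j$. As $1/t$ decreases,

$$\int_{\sigma_j}^\infty u_j\,\frac{dt}t\le\int_{\sigma_j}^{y_j(A)}\frac{dt}t=\log\frac{y_j(A)}{\sigma_j}.$$

Now sum over $j$ and use $\sum_ju_j\mathbf 1_{\{t\ge\sigma_j\}}=k_A-\nu_\sigma$. This gives property 4. $\square$

### A.2. Proof of Theorem 3

We establish three things.

1. Subroutine 1 separates the eigenvalues at negligible cost.
2. Subroutine 2 gives a continuous path that improves the violated prefixes.
3. The family $\mathcal M$ remains a chain and grows in every round of a phase.

Define the *error* of a state as the largest of the numbers

$$\|a-\sigma\|_\infty,\qquad\|\operatorname{spec}M_E-y(E)\|_\infty,\qquad\big|\|v_e\|^2-p(e)\big|\quad(e\in E).$$

By Lemma 3 and Proposition 2, the initial state exists and has error zero.

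Suppose that the error is at most $T\xi$. Since $(n+1)T\xi\le1$, all eigenvalues of all the $M_A$ lie in $[1,R]$, and $\|v_e\|^2\le R$. The entries of all targets also lie in $[1,R]$, by Lemma 3. We shall use the bound

$$|\log\det M-\log\det M'|\le N\|M-M'\|\qquad(M,M'\succeq I),\tag{12}$$

where the norm is the operator norm.

**Lemma 4.** *Apply Subroutine 1 to a state with error at most $(T-1)\xi$. The error increases by at most $\xi$, and each $g_X(A)$ changes by at most $\kappa$. Afterwards, the spectra of consecutive prefixes interlace strictly. All differences that occur in (6) for these spectra have absolute value at least*

$$\gamma=\eta\,\big(\eta^2/(3R)\big)^n.$$

*Proof.* Each $v_e$ moves by at most $2\eta\sqrt N$. So $v_ev_e^T$ and $\|v_e\|^2$ change by at most

$$4\eta\sqrt{NR}+4N\eta^2\le8NR\eta.$$

Each $M_A$ therefore changes by at most $N\eta+8nNR\eta\le\xi$. This bounds the increase in error. The bound on $g_X$ follows from (12) and $N\xi\le1/T\le\kappa$.

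The entries of the new $a$ are at least $\eta$ apart. Suppose inductively that the entries of the spectrum $c$ of $M_{A_{l-1}}$ are at least $\gamma'\le1$ apart. The new coordinates $z_j$ of $v_{\pi(l)}$ satisfy $|z_j|\ge\eta$. The eigenvalues of $M_{A_l}$ are thus the roots $t$ of

$$\sum_j\frac{z_j^2}{t-c_j}=1,$$

and they interlace strictly over $c$.

Let $t$ be a root and let $c_j$ be the entry nearest to it. All other entries are at distance at least $\gamma'/2$ from $t$. Hence

$$\frac{\eta^2}{|t-c_j|}\le1+\frac{2R}{\gamma'}\le\frac{3R}{\gamma'}.$$

Every root is therefore at distance at least $\gamma'\eta^2/(3R)$ from every entry of $c$. By interlacing, the roots are at least this far from one another. Induction on $l$ completes the proof. $\square$

**Lemma 5.** *Let $X$ be an output of Subroutine 1 as in Lemma 4. The path $X(s)$ is well defined, starts at $X$, and has error at most that of $X$. For every prefix $A$,*

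$$(1-s)\,g_X(A)\le g_{X(s)}(A)\le g_X(A)+sNR.\tag{13}$$

*The bisection in step 5 succeeds after $O(n\log(nNR/\epsilon))$ evaluations of $\theta$.*

*Proof.* The $c^l$ interlace strictly and the targets interlace. Since $s\le h<1$, the $c^l(s)$ interlace strictly, so (6) applies.

By Proposition 2 and induction on $l$, the orthogonal matrix $W^1(s)\cdots W^l(s)$ diagonalizes the matrix $M_{A_l}$ of $X(s)$, with spectrum $c^l(s)$. The converse part of Proposition 2 gives $z^l(0)=z^l$ and $W^l(0)=U_{l-1}^TU_l$. Hence $X(0)=X$.

The vector $a$ and the spectrum of $M_E$ move linearly toward $\sigma$ and $y(E)$. The number $\|v_{\pi(l)}\|^2$ is the difference of two consecutive traces, so it moves linearly toward $p(\pi(l))$ by property 3 of Lemma 3. The error therefore does not increase.

The left inequality in (13) follows from concavity of the logarithm and property 4 of Lemma 3. The right inequality holds because each eigenvalue is at least $1$ and moves by at most $sR$.

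It remains to bound the speed of the path. Each difference in (6) is affine in $s$. At $s=0$ its absolute value lies in $[\gamma,R]$. At $s=1$ it has the same sign or vanishes, and its absolute value is at most $R$. On $[0,h]$, its logarithmic derivative is thus at most $2R/\gamma$ in absolute value.

Each entry of $z^l(s)$ or $W^l(s)$ is, up to sign, a product of powers of the absolute values of these differences. The absolute values of the exponents sum to at most $2N$. The logarithmic derivative of the entry is therefore bounded by $L=4NR/\gamma$. It follows that

$$\|\dot W^l\|\le L\sqrt N,\qquad\|\dot z^l\|\le L\sqrt R,\qquad\|\dot v_e\|\le nL\sqrt{NR}.$$

By (12), every $g_{X(s)}(A)$, and hence $\theta(X(s))$, is Lipschitz in $s$ with constant

$$L'=N\big(R+2n^2LR\sqrt N\big).$$

Bisection maintains an interval $[s_1,s_2]$ with $\theta(X(s_1))\ge\theta(X)>\theta(X(s_2))$. Once its length is at most $\kappa/L'$, the point $s_2$ meets the requirement of step 5. Finally, $\log(L'/\kappa)=O(n\log(nNR/\epsilon))$. $\square$

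A round increases the error by at most $\xi$. Lemmas 4 and 5 thus apply throughout the first $T$ rounds.

**Lemma 6.** *In each of the first $\lceil R/\kappa\rceil$ phases, every execution of step 3 adds a new set and leaves $\mathcal M$ a chain. Each of these phases ends within $n+1$ rounds.*

*Proof.* By induction on the phases, the first $n+1$ rounds of the present phase are among the first $T$ rounds. The claim is clear for the first execution of step 3.

Suppose that $i\le n+1$ rounds of the phase have been completed, and that the phase continues. Let $X'$ be the state after Subroutine 1 in round $i$, and let $X''$ be the state at the end of that round.

Steps 4 and 5 each lower $\theta$ by at most $\kappa$. Hence

$$\theta(X'),\ \theta(X'')\ge\theta_0-2(n+1)\kappa.\tag{14}$$

Every round of the phase begins with $\theta<\theta_0+\kappa$. So $\theta(X')<\theta_0+2\kappa\le-\epsilon/2$ and $\theta(X'')<\theta_0+\kappa$.

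We first show that the next set is new. Each $A\in\mathcal M$ is a prefix, so (13) gives

$$g_{X''}(A)\ge(1-s)\,\theta(X')\ge\theta(X')+s\epsilon/2.$$

If bisection was used, the right side exceeds $\theta(X'')$, because $\theta(X'')<\theta(X')$. Otherwise $s\epsilon/2=h\epsilon/2=5n\kappa$. By (14), the right side is then at least $\theta_0+\kappa$, which again exceeds $\theta(X'')$. Thus no member of $\mathcal M$ minimizes $g_{X''}$.

We next show that the enlarged family is a chain. Each member had value less than $\theta_0+\kappa$ when it was added. By Lemma 4 and (13), its value has since risen by at most $\kappa+hNR$ per round. Together with (14), this gives for every member $A$

$$g_{X''}(A)-\theta(X'')<(3n+4)\kappa+(n+1)hNR\le7n\kappa+\delta/2<\delta.$$

By Lemma 1 the family is a chain, so the ordering required in step 3 exists.

If the phase continued after round $n+1$, we would have a chain of $n+2$ distinct subsets of $E$. This is impossible. $\square$

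We can now finish the proof of Theorem 3. The functions $x_e$ vanish below $1$, so $r(E)\le p(E)$. The initial state therefore has $\theta\ge-R$. Each phase raises $\theta$ by at least $\kappa$. Hence the algorithm stops within $\lceil R/\kappa\rceil$ phases, and within $T$ rounds.

The final state has $\theta\ge-\epsilon$ and error at most $T\xi\le\epsilon/4$. The penalty term in (11) is at most $\epsilon/4$. Replacing $a$ by $\sigma$ and shortening the vectors changes each $M_A$ by at most $(n+1)T\xi=\epsilon/(2N)$. By (12),

$$f_Q(A)\ge r(A)-\epsilon-\epsilon/4-\epsilon/2\ge r(A)-2\epsilon.$$

The squared lengths are within $\epsilon/4$ of $p(e)$. The spectrum is within $\epsilon/4+\epsilon/2$ of $y(E)$. $\square$

### A.3. Proofs of Theorems 1 and 2

Let $\beta\equiv1$ and let $x$ be a level allocation. The outputs of Algorithm 1 are bounded, so they have a limit point as $\epsilon\to0$. By Theorem 3, the limit satisfies

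$$\|v_e\|^2=p_x(e),\qquad\operatorname{spec}M_E=y(E),\qquad f_Q(A)\ge r_x(A)\quad(A\subseteq E).\tag{15}$$

*Proof of Theorem 2.* Lemma 2 shows that (a) implies (b). Assume (b), and take vectors as in (15). Property 1 of Lemma 3 gives $y(E)=\tau$. Also,

$$r(E)=\int_0^\infty(\nu_\tau-\nu_\sigma)\,\frac{dt}t=f_Q(E),$$

so $r$ is a base. $\square$

*Proof of Theorem 1.* Proposition 1 and Lemma 2 show that (a) implies (c).

Assume (c). Split mobile $e$ into $\beta(e)$ copies, each with the function $x_e/\beta(e)$. Take vectors as in (15) for the copies, and let $Q_e$ be the sum of $vv^T$ over the copies of $e$. Then (1) holds. Applying (15) to the set of all copies of members of $A$ gives (2). So (c) implies (a).

Clearly (a) implies (b). Assume (b), and fix $\mu$ and $\rho$. Choose $\pi$ with $\mu_{\pi(1)}\ge\dots\ge\mu_{\pi(n)}$, and take the corresponding $Q$. Summation by parts in (8) gives $\mu\cdot r\le\mu\cdot r^\pi$. Let $x$ be the allocation that Lemma 2 gives for $r^\pi$. Then

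$$\mu\cdot r-\rho\cdot p\le\mu\cdot r_x-\rho\cdot p_x\le H(\mu,\rho),$$

which is (d).

Finally, suppose that (a) fails. Let $\mathcal D$ be the set of real pairs $(p',r')$ such that $p'\ge p_x$ and $r'\le r_x$ for some level allocation. This set is convex. By the equivalence of (a) and (c), it consists of the pairs with $(p',\max\{r',0\})\in\mathcal C$. The set $\mathcal C$ is closed, because positive semidefinite matrices of bounded rank and trace form a compact set. So $\mathcal D$ is closed.

Since $(p,r)\notin\mathcal D$, there are $\mu$ and $\rho$ with

$$\mu\cdot r-\rho\cdot p>\sup_{(p',r')\in\mathcal D}(\mu\cdot r'-\rho\cdot p').$$

Finiteness of the supremum forces $\mu,\rho\ge0$. Increasing $\rho$ does not increase the supremum, so a small increase lets us assume $\rho>0$. The greedy maximizer in (7) is then piecewise constant with bounded support, and hence is a level allocation. The supremum is therefore at least $H(\mu,\rho)$, and (d) fails. $\square$
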